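\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm}
\usepackage{microtype,booktabs,array,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Ball}{B_2^d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{\textbf{A Short Proof of the Sharp Minimax Rate for Highly Smooth Strongly Convex Zeroth-Order Optimization}}
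\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{zhang2026} on minimizing a strongly convex function of smoothness order $\beta>2$ on $\R^d$ from $T$ noisy values: for all $d,T\ge1$, the minimax error is
\[
  \cE_\beta(T,d)=\Theta_\beta\!\left(\min\left\{1,\left(\frac{d^2}{T}\right)^{(\beta-1)/\beta}\right\}\right).
\]
The lower bound needs no reduction to testing and never locates a minimizer. The hard objective is affine in a hidden sign vector, so the expected value of the output is controlled by the posterior mean of that vector. Bayes' formula and the inequality $\tanh^2u\le u\tanh u$ show that this mean is small. The hard perturbation is a Gaussian average of sine waves, so one application of H\"older's inequality verifies its smoothness in every dimension. The upper bound follows from a $k$th finite difference and a one-line induction for the last iterate of stochastic gradient descent. Both constants are explicit.
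\end{abstract}

\noindent\textbf{AI Usage.} This paper was written by an AI system. Its proofs have not been checked by a proof assistant.

\section{Introduction}\label{sec:intro}

An algorithm is asked to solve
\[
  \min_{x\in\R^d}f(x)
\]
from $T$ adaptively chosen values of $f$, each corrupted by independent standard Gaussian noise. It knows that $f$ is strongly convex, that $\nabla f$ is Lipschitz, and that $f$ is H\"older smooth of order $\beta>2$ in operator norm. Let $\cE_\beta(T,d)$ be the best expected objective error that it can guarantee. \citet{zhang2026} proved that
\begin{equation}\label{eq:intro}
  \cE_\beta(T,d)=\Theta_\beta\!\left(\min\left\{1,(d^2/T)^{(\beta-1)/\beta}\right\}\right),
\end{equation}
which shows that the upper bound of \citet{akhavan2024} has the right dependence on dimension. Our purpose is to prove both halves of \eqref{eq:intro} with less work.

The lower bound of \citet{zhang2026} hides a sign vector $s\in\{-1,+1\}^d$ in a linear function, localizes it with a radial cutoff, and adds it to $\norm x^2$. The proof then treats optimization as the problem of recovering $s$. It computes each minimizer, decodes signs from the output, and bounds the number of wrong signs by Assouad's lemma, Pinsker's inequality, and the chain rule for relative entropy. The cutoff is flat near the origin so that the minimizers can be computed, and its derivatives are bounded through an expansion over set partitions.

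We keep the radially localized linear function and drop the recovery problem. The objective has the form $f_s(x)=\norm x^2+\ip s{\phi(x)}$. If $s$ is uniform and $m$ is its posterior mean, then the conditional expectation of $f_s(\widehat x)$ given the data is $\norm{\widehat x}^2+\ip m{\phi(\widehat x)}$. When $m$ is short compared with $s$, no choice of $\widehat x$ brings this close to $\min f_s$. All that is needed is therefore
\[
  \E\norm m^2\le T\sup_x\norm{\phi(x)}^2,
\]
and this follows in one line from Bayes' formula. As the minimizers are no longer needed, neither is the flat part of the cutoff. We can use a Gaussian envelope, whose Fourier representation gives all the derivative bounds at once.

For the upper bound, we choose the weights of a spherical gradient estimator so that its bias is exactly an averaged finite difference of $\nabla f$. The H\"older condition bounds such a difference directly. Table~\ref{tab:comparison} compares the two proofs. Section~\ref{sec:setup} states the theorem, Section~\ref{sec:lower} contains the whole lower bound, and Appendix~\ref{sec:upper} contains the whole upper bound.

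\begin{table}[t]
\centering
\caption{The steps in the two proofs of \eqref{eq:intro}.}
\label{tab:comparison}
\smallskip
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Step & \citet{zhang2026} & This paper\\
\midrule
Smoothness of the family & Flat cutoff, set-partition expansion, product rule, interpolation & Average of sines, H\"older's inequality\\
Minimizers & Computed exactly & Not computed\\
Information & Adaptive relative-entropy identity, Pinsker, Assouad & Bayes' formula, $\tanh^2u\le u\tanh u$\\
Passage to error & Sign decoding, Hamming loss, distance to the minimizer & Completing a square\\
Estimator bias & Vector Taylor formula, parity, Lagrange interpolation & One finite difference\\
Descent & Weighted telescoping, averaged output & Induction for the last iterate\\
\bottomrule
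\end{tabularx}
\end{table}

\section{Related Works}

\paragraph{The rate.}
The exponent of $T$ is due to \citet{polyak1990}. Upper bounds with explicit dimension dependence were developed by \citet{bach2016}, \citet{akhavan2020}, \citet{novitskii2021}, and \citet{akhavan2024}, the last of whom reached the order in \eqref{eq:intro}. The closest work is \citet{zhang2026}. From it we take the statement, the idea of placing a normalized hypercube under a single radial envelope, and the width of that envelope. \citet{loginov2026} also obtain \eqref{eq:intro}, for $d\ge2$, within a broader study of Hilbert--Schmidt smoothness, parallel rounds, and systematic errors. Their algorithms use higher-order differences along random orthonormal frames and run in stages. We have not examined their lower-bound proof and claim no priority over it for any individual device.

\paragraph{Lower bounds for adaptive measurements.}
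The principle that all coordinates share the energy of one measurement appears in \citet{arias2013} and, for zeroth-order optimization, in \citet{shamir2013}. Both pass through tests and relative entropy. Shamir also uses damped linear perturbations, one coordinate at a time. Lemma~\ref{lem:posterior} expresses the same principle in terms of the posterior mean. The $\tanh$ formula in its proof is standard for a binary signal in Gaussian noise \citep[see][]{guo2005}. The inequality applied to it is a form of the classical comparison between triangular discrimination and symmetrized relative entropy. Writing a function as an average of sinusoids is likewise an old way to obtain dimension-free estimates \citep{barron1993,rahimi2007}.

\paragraph{Smoothing and stochastic approximation.}
Spherical gradient estimates go back to \citet{nemirovsky1983} and \citet{flaxman2005}. A random radius with a signed weight is the kernel method of \citet{polyak1990}, which \citet{bach2016} and \citet{akhavan2024} run on the sphere with two values per step. Our estimator is a discrete instance. Its binomial weights come from the higher-order Steklov means of approximation theory \citep[Chapter~6]{devore1993}. The last-iterate induction is the usual one \citep[see][]{nemirovski2009}, with a bias term added. These references are for credit only; every step we use is proved below.

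\section{Problem formulation and main result}\label{sec:setup}

We use the model of \citet{zhang2026} unchanged. Fix $\beta>2$ and write $\beta=k+\alpha$, where $k=\lceil\beta\rceil-1\ge2$ and $\alpha\in(0,1]$. Let $\Ball(r)$ be the closed Euclidean ball of radius $r$ about the origin. The norm $\norm A_\op$ of a multilinear form is its largest absolute value on unit vectors.

\begin{definition}[Normalized class]\label{def:class}
A function $f\in C^k(\R^d)$ belongs to $\cF_\beta(d)$ if, for all $x,y\in\R^d$,
\begin{align}
  f(y)&\ge f(x)+\ip{\nabla f(x)}{y-x}+\tfrac12\norm{y-x}^2,\label{eq:sc}\\
  \norm{\nabla f(x)-\nabla f(y)}&\le3\norm{x-y},\label{eq:lip}\\
  \norm{D^kf(x)-D^kf(y)}_\op&\le\norm{x-y}^\alpha,\label{eq:holder}
\end{align}
and its minimizer $x^\star$ lies in $\Ball(1)$.
\end{definition}

Adding \eqref{eq:sc} for the pairs $(x,x^\star)$ and $(x^\star,x)$, and integrating \eqref{eq:lip} along a segment, gives the familiar inequalities
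\begin{align}
  \ip{\nabla f(x)}{x-x^\star}&\ge\norm{x-x^\star}^2,\label{eq:monotone}\\
  f(y)&\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac32\norm{y-x}^2.\label{eq:descent}
\end{align}

An algorithm has a random seed $\omega$. Its $t$th query $z_t\in\R^d$ is any measurable function of $(\omega,Y_1,\dots,Y_{t-1})$, and the answer is
\[
  Y_t=f(z_t)+\xi_t,
\]
where the $\xi_t$ are i.i.d.\ $N(0,1)$ and independent of $\omega$. The output $\widehat x\in\R^d$ is any measurable function of $(\omega,Y_1,\dots,Y_T)$. This covers algorithms that stop early, since they can ignore the remaining answers. Set
\[
  \cE_\beta(T,d):=\inf_{\text{algorithms}}\ \sup_{f\in\cF_\beta(d)}\E\bigl[f(\widehat x)-\min f\bigr].
\]
Finally, let $\mu_r:=\E\abs{\xi_1}^r$. For $r\ge2$, these moments are nondecreasing and at least $\mu_2=1$.

\begin{theorem}[Sharp minimax rate; \citealp{zhang2026}]\label{thm:main}
For every $\beta>2$ and all integers $d,T\ge1$,
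\[
  c_\beta\min\left\{1,\left(\frac{d^2}T\right)^{\frac{\beta-1}\beta}\right\}
  \le\cE_\beta(T,d)\le
  C_\beta\min\left\{1,\left(\frac{d^2}T\right)^{\frac{\beta-1}\beta}\right\},
\]
where one may take $c_\beta=1/(40\mu_{\beta+1}^2)$ and $C_\beta=1000\,k^44^k$. The lower bound covers all randomized adaptive algorithms, wherever they query. The upper bound is attained by a stochastic-gradient method that takes two values per iteration, both in $\Ball(2)$.
\end{theorem}

The original statement allots $2(1+\lfloor(k-1)/2\rfloor)\ge2$ values to each iteration, so our method stays within that allowance.

\begin{corollary}[Raw query complexity]
For $0<\eps<c_\beta$, the least $T$ with $\cE_\beta(T,d)\le\eps$ is $\Theta_\beta(d^2\eps^{-\beta/(\beta-1)})$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it lies between $d^2(c_\beta/\eps)^{\beta/(\beta-1)}$ and $\lceil d^2(C_\beta/\eps)^{\beta/(\beta-1)}\rceil$.
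\end{proof}

\paragraph{One scale for both bounds.}
From now on,
\begin{equation}\label{eq:h}
  h:=\min\bigl\{1,(d^2/T)^{1/(2\beta)}\bigr\}.
\end{equation}
Thus $Th^{2\beta}\le d^2$, and the theorem says that $c_\beta h^{2\beta-2}\le\cE_\beta(T,d)\le C_\beta h^{2\beta-2}$.

\section{Matching lower bound}\label{sec:lower}

Put $a:=1/(2\mu_{\beta+1})\le1/2$ and $\rho:=ah^{\beta-1}$. For $s\in\{-1,+1\}^d$, define
\begin{equation}\label{eq:family}
  f_s(x):=\norm x^2+\ip s{\phi(x)},
  \qquad
  \phi(x):=\frac\rho{\sqrt d}\,e^{-\norm x^2/(2h^2)}\,x.
\end{equation}
Directly from the definition and from $te^{-t^2/2}\le1$,
\begin{equation}\label{eq:basic}
  f_s(0)=0,\qquad
  \norm{\nabla f_s(0)}=\rho,\qquad
  \norm{\phi(x)}\le\frac\rho{\sqrt d}\min\{\norm x,h\}.
\end{equation}

\begin{lemma}[Admissibility]\label{lem:admissible}
For every $s$, we have $f_s\in\cF_\beta(d)$.
\end{lemma}

\begin{proof}
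Let $Z\sim N(0,I_d)$ and $v=s/\sqrt d$. Differentiating $e^{-\norm w^2/2}=\E\cos\ip wZ$ in the direction $v$ and setting $w=x/h$ gives
\[
  \psi(x):=\ip s{\phi(x)}=ah^\beta\,\E\bigl[\ip vZ\sin(\ip xZ/h)\bigr].
\]
Gaussian moments are finite, so we may differentiate under the expectation. For unit vectors $u_1,\dots,u_j$,
\[
  D^j\psi(x)[u_1,\dots,u_j]
  =ah^{\beta-j}\,\E\bigl[\ip vZ\ip{u_1}Z\cdots\ip{u_j}Z\,\sin^{(j)}(\ip xZ/h)\bigr].
\]
Let $(j,\gamma)$ be $(1,1)$ or $(k,\alpha)$. We have $\abs{\sin^{(j)}t-\sin^{(j)}t'}\le\min\{2,\abs{t-t'}\}\le2\abs{t-t'}^\gamma$, and $\ip uZ$ is standard normal for each unit vector $u$. H\"older's inequality therefore gives
\[
  \norm{D^j\psi(x)-D^j\psi(y)}_\op
  \le2a\mu_{j+\gamma+1}\,h^{\beta-j-\gamma}\norm{x-y}^\gamma
  \le\norm{x-y}^\gamma,
\]
where the last step uses $j+\gamma\le\beta$ and $h\le1$. The case $(1,1)$ yields $I\preceq\nabla^2f_s\preceq3I$, hence \eqref{eq:sc} and \eqref{eq:lip}. The case $(k,\alpha)$ yields \eqref{eq:holder}, because the $k$th derivative of $\norm x^2$ is constant. Finally, \eqref{eq:monotone} at $x=0$ shows that $\norm{x^\star}\le\norm{\nabla f_s(0)}=\rho\le1$.
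\end{proof}

Fix an algorithm. Draw $s$ uniformly from $\{-1,+1\}^d$, independently of the seed and the noises, and run the algorithm on $f_s$. Let $\cH:=\sigma(\omega,Y_1,\dots,Y_T)$ and $m:=\E[s\mid\cH]$.

\begin{lemma}[Posterior mean]\label{lem:posterior}
$\E\norm m^2\le\sum_{t=1}^T\E\norm{\phi(z_t)}^2$.
\end{lemma}

\begin{proof}
Fix a coordinate $i$, and let $\cG$ be generated by $\cH$ and the signs $s_j$ with $j\ne i$. The variables
\[
  b_t:=\phi_i(z_t),\qquad
  W_t:=Y_t-\norm{z_t}^2-\sum_{j\ne i}s_j\phi_j(z_t),\qquad
  L:=\sum_{t=1}^Tb_tW_t
\]
are $\cG$-measurable, and $W_t=s_ib_t+\xi_t$. Since $\phi$ is bounded, $L$ is integrable. Each $z_t$ is determined by the seed and the earlier answers. Hence the density of $(Y_1,\dots,Y_T)$ given $(\omega,s)$ is $\prod_t(2\pi)^{-1/2}e^{-(W_t-s_ib_t)^2/2}$. As a function of $s_i\in\{-1,+1\}$, this is proportional to $e^{s_iL}$, so Bayes' formula gives $\E[s_i\mid\cG]=\tanh L$. Consequently $m_i=\E[\tanh L\mid\cH]$, and
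\[
  \E m_i^2\le\E\tanh^2L\le\E[L\tanh L]=\E[Ls_i]
  =\sum_{t=1}^T\E\bigl[b_t^2+s_ib_t\xi_t\bigr]=\sum_{t=1}^T\E\,\phi_i(z_t)^2.
\]
The first step is Jensen's inequality, and the last holds because $\xi_t$ is centered and independent of $(s,z_t)$. Now sum over $i$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
By Lemma~\ref{lem:posterior}, \eqref{eq:basic}, and \eqref{eq:h},
\[
  \E\norm m^2\le\frac{T\rho^2h^2}d=\frac{a^2Th^{2\beta}}d\le\frac d4.
\]
The output $\widehat x$ is $\cH$-measurable and $f_s$ is affine in $s$, so
\[
  \E[f_s(\widehat x)\mid\cH]
  =\norm{\widehat x}^2+\ip m{\phi(\widehat x)}
  \ge\norm{\widehat x}^2-\frac\rho{\sqrt d}\norm m\norm{\widehat x}
  \ge-\frac{\rho^2}{4d}\norm m^2.
\]
Thus $\E f_s(\widehat x)\ge-\rho^2/16$; the expectation exists in $(-\infty,\infty]$ because the $f_s$ are bounded below. On the other hand, \eqref{eq:descent} with $x=0$ and $y=-\nabla f_s(0)/3$ gives $\min f_s\le-\rho^2/6$ for every $s$. Therefore
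\[
  \E\bigl[f_s(\widehat x)-\min f_s\bigr]\ge\frac{\rho^2}6-\frac{\rho^2}{16}\ge\frac{\rho^2}{10}=c_\beta h^{2\beta-2}.
\]
For some $s$ the expected error is at least this average, and $f_s\in\cF_\beta(d)$ by Lemma~\ref{lem:admissible}.
\end{proof}

\section{Scope, boundaries, and interpretation}\label{sec:scope}

\paragraph{Where $d^2$ comes from.}
To approach $\min f_s$, the algorithm needs $\norm m^2$ to be comparable with $\norm s^2=d$. Each query adds at most $h^{2\beta}/d$ to the bound of Lemma~\ref{lem:posterior}. So the number of queries must be of order at least $d^2h^{-2\beta}$.

\paragraph{Compact support is unnecessary.}
The functions \eqref{eq:family} are real analytic and do not agree outside any ball. Distant queries are controlled by the boundedness of $\phi$ alone. In particular, the rate is the same on the real-analytic members of $\cF_\beta(d)$.

\paragraph{Constants and noise.}
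As in the original theorem, $\beta$ is fixed, and we have not tried to optimize the dependence of $c_\beta$ and $C_\beta$ on it. Gaussianity of the noise is used only in Lemma~\ref{lem:posterior}. The upper bound needs only independent centered noises of variance at most one.

\section{Conclusion}

The sharp rate follows from four short estimates: a moment bound for an average of sines, a bound on a posterior mean, a bound on a finite difference, and a scalar recursion. Most of the saving comes from averaging the objective over the posterior. This removes the testing problem, and with it the need for a hard family whose minimizers can be written down.

\appendix

\section{Matching upper bound}\label{sec:upper}

Fix $f\in\cF_\beta(d)$, and let $h$ be as in \eqref{eq:h}.

\subsection{A two-value binomial estimator}

Let $w_j:=(-1)^{j-1}\binom kj$. Draw $J$ uniformly from $\{1,\dots,k\}$ and, independently, $U$ uniformly from the unit sphere. Writing $Y(z)$ for a fresh noisy value at $z$, set
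\begin{equation}\label{eq:estimator}
  \widehat g(x):=kw_J\,\frac dr\,\bigl(Y(x+rU)-Y(x)\bigr)U,
  \qquad r:=\frac{Jh}k.
\end{equation}
If $x\in\Ball(1)$, both queries lie in $\Ball(2)$.

\begin{proposition}[Bias and second moment]\label{prop:estimator}
For $x\in\Ball(1)$,
\[
  \norm{\E\widehat g(x)-\nabla f(x)}\le B:=h^{\beta-1},
  \qquad
  \E\norm{\widehat g(x)}^2\le M:=83\,k^44^k\,\frac{d^2}{h^2}.
\]
\end{proposition}

\begin{proof}
Let $V$ be uniform on $\Ball(1)$. The area of the unit sphere is $d$ times the volume of the unit ball. For fixed $r>0$, the divergence theorem (in one dimension, the fundamental theorem of calculus) thus gives $\frac dr\E[f(x+rU)U]=\E\nabla f(x+rV)$. Write $\Delta_uG(x):=G(x)-G(x+u)$. Since $U$ and the noises are centered and independent, the binomial theorem shows that
\[
  \nabla f(x)-\E\widehat g(x)
  =\E\sum_{j=0}^k(-1)^j\binom kj\nabla f(x+jhV/k)
  =\E\,\Delta_{hV/k}^k\nabla f(x).
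\]
Differences commute with derivatives, and the mean value inequality trades one for the other: $\sup\norm{\Delta_uD^jG}_\op\le\norm u\sup\norm{D^{j+1}G}_\op$, with suprema over $\R^d$. Applying this to $G=\Delta_u^{k-j}f$ for $j=1,\dots,k-1$, and then using \eqref{eq:holder}, we get
\[
  \sup\norm{\Delta_u^k\nabla f}\le\norm u^{k-1}\sup\norm{\Delta_uD^kf}_\op\le\norm u^{\beta-1}.
\]
As $\norm{hV/k}\le h$, the bias bound follows.

By \eqref{eq:lip}, $\norm{\nabla f(z)}\le3\norm{z-x^\star}\le9$ on $\Ball(2)$. Given $(J,U)$, the difference $Y(x+rU)-Y(x)$ therefore has second moment at most $9^2+2=83$. Its coefficient in \eqref{eq:estimator} satisfies $\abs{kw_Jd/r}\le k^22^kd/h$.
\end{proof}

\subsection{Projected stochastic gradient descent}

Let $\Pi$ be the Euclidean projection onto $\Ball(1)$. With fresh randomness at every step, run
\[
  x_1=0,\qquad x_{t+1}=\Pi\bigl(x_t-\eta_t\,\widehat g(x_t)\bigr),\qquad\eta_t=\frac2{t+1}.
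\]

\begin{lemma}[Last iterate]\label{lem:sgd}
For all $t\ge1$, $R_t:=\E\norm{x_t-x^\star}^2\le B^2+4M/t$.
\end{lemma}

\begin{proof}
For fixed $x\in\Ball(1)$, \eqref{eq:monotone} and Proposition~\ref{prop:estimator} give
\[
  2\ip{\E\widehat g(x)}{x-x^\star}\ge2\norm{x-x^\star}^2-2B\norm{x-x^\star}\ge\norm{x-x^\star}^2-B^2.
\]
Projection does not increase the distance to $x^\star$. Expanding the square and conditioning on $x_t$ thus yields $R_{t+1}\le(1-\eta_t)R_t+\eta_tB^2+\eta_t^2M$. The claim holds for $t=1$ because $R_1\le1\le M$. If it holds for $t$, then
\[
  R_{t+1}\le B^2+\frac{4M}{t+1}\left(\frac{t-1}t+\frac1{t+1}\right)\le B^2+\frac{4M}{t+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
By \eqref{eq:descent}, $f(x)-\min f\le\frac32\norm{x-x^\star}^2$. If $T<d^2$, then $h=1$ and the output $0$ has error at most $3/2\le C_\beta$. Otherwise $d^2/T=h^{2\beta}$. Take $n=\lfloor T/2\rfloor$ steps, which use at most $T$ values, and output $x_{n+1}$. Since $n+1\ge T/2$, Lemma~\ref{lem:sgd} gives
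\[
  \E\bigl[f(x_{n+1})-\min f\bigr]
  \le\frac32\left(B^2+\frac{8M}T\right)
  =\left(\frac32+996\,k^44^k\right)h^{2\beta-2}
  \le C_\beta h^{2\beta-2}.\qedhere
\]
\end{proof}

\end{document}
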